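# CONVEXITY-PRESERVING QUASI-INTERPOLATION: SHARP EXPONENTS FOR RANDOM CENTERS AND FOR LOCAL SCHEMES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate quasi-interpolant can preserve convexity and still converge with order two. We determine what convexity preservation costs in $d\ge2$ variables. The centers lie in a bounded convex domain, and convexity and accuracy are required on a fixed interior convex subdomain. For $N$ independent uniform centers we prove that, with high probability and up to logarithmic factors, the smallest uniform error of a linear convexity-preserving scheme on the unit ball of $W^2_\infty$ is $N^{-\gamma}$, where $\gamma=\min\{10/(9d),\,2/(2d-1)\}$. The lower bound allows signed, globally supported basis functions. The upper bound is attained by a positive scheme whose scale parameter is a strongly convex function of the prediction point. In the plane $\gamma=5/9$, and no choice of centers improves this exponent for local schemes. Precisely, if a stable convexity-preserving scheme reproduces affine functions and has all but $O(h^2)$ of its weight within distance $h$, then $h^2\ge c_\tau N^{-5/9-\tau}$ for every $\tau>0$. In every dimension $d\ge2$, random centers give a higher order than uniform grids and lattice rules.

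**Key words.** quasi-interpolation, convexity preservation, Monte Carlo method, regularization, irregularities of distribution, convex order

**AMS subject classifications.** 41A29, 41A25, 41A63, 65C05, 65D15

## 1. Introduction.

Let $\Omega$ be a bounded convex domain in $\mathbb R^d$, $d\ge2$, and let $V$ be a convex domain whose closure lies in $\Omega$. Given distinct centers $t_1,\dots,t_N\in\Omega$ and real functions $\phi_j$ on $V$, we call

$$Qf(x):=\sum_{j=1}^N f(t_j)\phi_j(x),\qquad x\in V,\tag{1.1}$$

a quasi-interpolant, and we measure its accuracy by

$$E(Q):=\sup\{\|Qf-f\|_{L^\infty(V)}:\ \|f\|_{W^2_\infty(\Omega)}\le1\}.$$

The $\phi_j$ may depend on the centers in any way, but not on $f$. We ask how small $E(Q)$ can be if $Qf$ must be convex whenever $f$ is. Without this requirement the best order is $N^{-2/d}$.

In one variable, shape preservation is a principal reason for using quasi-interpolation. Piecewise linear interpolation preserves convexity with no loss of order. Wu and Schaback [19], building on Beatson and Powell [3], gave smooth shape-preserving multiquadric schemes for scattered data, and Gao and Wu [13] treated periodic data. The usual multivariate constructions lose this property. Chang and Davis [8] and Dahmen and Micchelli [10] studied conditions on the control net under which Bernstein polynomials and box spline surfaces are convex. Convexity of the sampled function is not enough; see also Sauer [18]. Choné and Le Meur [9] showed that, for many families of meshes, some convex functions are not even limits of convex piecewise linear functions. Convex interpolants can be built by nonlinear procedures [7]. Bonito et al. [5] recently studied optimal recovery when convexity defines the class of target functions, whereas here it constrains the operator. The dual problem of discretizing probability measures while keeping their convex order meets the same change between one and several variables [2, 15, 16].

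Gao, Fasshauer, Sun, and Zhou [11] analyzed multivariate quasi-interpolation as a convolution followed by a Monte Carlo or quasi-Monte Carlo discretization; see [12] for later work on random centers. They identified the scale of the kernel as a regularization parameter. They name convexity among the kinds of prior information that regularization can encode, but their analysis concerns smoothness. We know of no published determination of the order that a convexity-preserving scheme (1.1) can reach.

In this article we determine that order for independent uniform centers. With high probability and up to logarithms, it is $N^{-\gamma}$, where

$$\gamma:=\min\Big\{\frac{10}{9d},\frac2{2d-1}\Big\}=\begin{cases}10/(9d),&2\le d\le5,\\ 2/(2d-1),&d\ge5.\end{cases}\tag{1.2}$$

Our construction (Theorem 3.1) follows the two-step approach of [11], but the scale is a strongly convex function of $x$. This adds a little curvature in every direction, enough to absorb the discretization error for all convex functions at once. The matching lower bound (Theorem 3.5) applies to every convexity-preserving scheme (1.1) on these centers.

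We then ask whether designed centers can do better. In the plane, and for local schemes in the sense of Definition 2.1, they cannot. The smallest possible radius is $N^{-5/18+o(1)}$, which corresponds to the error bound $N^{-5/9+o(1)}$ (Theorem 3.6). The proof turns convexity preservation into a uniform bound on a local discrepancy, and then uses the Fourier method of Beck [4]; compare Alexander's theorem on half-planes [1]. We do not determine the best centers for $d\ge3$, or for nonlocal schemes in the plane. As in [11], all estimates are on an interior subdomain.

The article is organized as follows. Section 2 contains the definitions and four lemmas. In section 3 we construct the scheme and prove the two lower bounds. Section 4 compares random centers with lattices and gives an application to the convex order.

## 2. Preliminaries.

We write $\langle z\rangle=(1+|z|^2)^{1/2}$, $\partial_v=v\cdot\nabla$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The positive constants $c,C$ may change from line to line. They depend only on $\Omega$, $V$, and parameters declared to be fixed.

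### 2.1. Convexity preservation and locality.

DEFINITION 2.1. *A quasi-interpolant $Q$ preserves convexity if $Qf$ is convex on $V$ for every convex $f$ on $\Omega$. It is local of radius $h$, with constant $A$, if it reproduces affine functions and*

$$\sum_j|\phi_j(x)|\le A,\qquad \sum_{|t_j-x|>h}|\phi_j(x)|\le Ah^2,\qquad x\in V.\tag{2.1}$$

By Taylor's formula, a local scheme satisfies $E(Q)\le CAh^2$.

If $Q$ preserves convexity, each $\phi_j$ is a difference of convex functions, and hence continuous. Convolve the $\phi_j$ with a smooth even probability density of very small support. On a slightly smaller $V$ this retains convexity preservation, increases $E(Q)$ arbitrarily little, and at most doubles the radius. In proofs of lower bounds we therefore assume that the $\phi_j$ are smooth.

LEMMA 2.2. *Let $Q$ preserve convexity and have smooth basis functions. If $q+f$ and $q-f$ are convex, then $|\partial_v^2Qf|\le\partial_v^2Qq$. If $\partial_vq=0$ and $\chi\in C_c^\infty(V)$, then*

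$$\int\chi\,\partial_v^2Qq\le\|\partial_v^2\chi\|_1\,E(Q)\,\|q\|_{W^2_\infty(\Omega)}.$$

*Proof.* The first claim restates $\partial_v^2Q(q\pm f)\ge0$. In the second, the integral equals $\int(Qq-q)\,\partial_v^2\chi$. ∎

LEMMA 2.3. *Let $f$ be smooth and convex near the closed ball $B(0,2)$. Then*

$$0\le f(y)-f(0)-\nabla f(0)\cdot y\le C\int_{B(0,2)}\Delta f,\qquad |y|\le1.$$

*Proof.* Call the middle expression $u(y)$. Convexity gives $0\le u(y)\le y\cdot\nabla u(y)$, so $\int_{|y|=2}u\le2\int_{B(0,2)}\Delta f$ by the divergence theorem. Since $u$ is subharmonic, it is bounded by the Poisson integral of its values on $|y|=2$. ∎

### 2.2. Decomposition into ridge functions.

Let $p,g$ be real Schwartz functions on $\mathbb R$. In the Fourier inversion formula for $p(y)g(z)$, write the frequency as $(\vartheta\xi,\xi)$. This gives a form of filtered backprojection [17]:

$$p(y)g(z)=\int_{\mathbb R}H_\vartheta(z+\vartheta y)\,d\vartheta,\qquad \hat H_\vartheta(\xi)=\frac{|\xi|}{2\pi}\,\hat p(\vartheta\xi)\,\hat g(\xi).\tag{2.2}$$

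Each $H_\vartheta$ is real and has integral zero.

LEMMA 2.4. *Let $p,g\in C_c^\infty(-1,1)$, and suppose that $\int z^ig(z)\,dz=0$ for $0\le i<20$. Then*

$$|\partial_\vartheta^i\partial_z^jH_\vartheta(z)|\le C\|p\|_{C^{20}}\|g\|_{C^{20}}\langle\vartheta\rangle^{-10}\langle z\rangle^{-2},\qquad i\le1,\ j\le3.$$

*Proof.* Normalize both norms to one. Then $\hat g$ and its first two derivatives are $O(\min\{|\xi|^{18},|\xi|^{-20}\})$. Hence the Fourier transform of $\partial_\vartheta^i\partial_z^jH_\vartheta$, and its first two derivatives in $\xi$, are bounded by

$$C\langle\vartheta\rangle^2\langle\vartheta\xi\rangle^{-12}\langle\xi\rangle^5\min\{|\xi|^{18},|\xi|^{-20}\}\le C\langle\vartheta\rangle^{-10}\langle\xi\rangle^{-2}.$$

Here we used $\min\{1,|\xi|\}\langle\vartheta\rangle\le\langle\vartheta\xi\rangle$. Fourier inversion completes the proof. ∎

### 2.3. A concentration inequality.

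Bernstein's inequality [6, Chapter 2] concerns a sum of independent centered variables bounded by $b$, with total variance $\sigma^2$. It says that the modulus of the sum exceeds $\sqrt{2\sigma^2u}+bu$ with probability at most $2e^{-u}$.

LEMMA 2.5. *Let $\Pi$ be a Poisson process. Let $Z$ be a measurable random function, supported in a fixed bounded set, such that $Z(z)$ is determined by $\Pi\cap B(z,2\delta)$. Suppose that $|Z|\le A_1$ and $\int\mathbb E|Z|\le A_2$. Then, with probability at least $1-2^{d+1}e^{-u}$,*

$$\Big|\int(Z-\mathbb EZ)\Big|\le C\big(\sqrt{\delta^dA_1A_2u}+\delta^dA_1u\big).$$

*Proof.* Tile $\mathbb R^d$ by cubes of side $4\delta$ and sort them into $2^d$ classes by the parities of their indices. Within one class the integrals of $Z$ over the cubes are independent. They are bounded by $(4\delta)^dA_1$, and their variances sum to at most $(4\delta)^dA_1A_2$. Apply Bernstein's inequality to each class. ∎

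## 3. The main results.

Throughout this section $X_1,X_2,\dots$ are independent and uniformly distributed on $\Omega$, while $t_1,\dots,t_N$ denote arbitrary centers. We put $\Lambda=\ln N$. The exponent (1.2) satisfies $1/d<\gamma<2/d$.

### 3.1. Regularization.

THEOREM 3.1 (upper bound). *For all large $N$, with probability at least $1-1/N$, there is a quasi-interpolant $Q_N$ on $X_1,\dots,X_N$ that has nonnegative $C^\infty$ basis functions, reproduces affine functions, preserves convexity, and satisfies*

$$E(Q_N)\le CN^{-\gamma}\ln^4N.$$

*It is local of radius $CN^{-\gamma/2}\ln^3N$, with constant $1$.*

We first describe the scheme. Set

$$h=N^{-\gamma/2}\Lambda^2,\qquad\delta=C_0(\Lambda/N)^{1/d},\qquad R=(d+8)\Lambda.$$

Fix a polytope $P\subset\Omega$ and convex domains $V',U$ with $V\Subset V'\Subset U\Subset\operatorname{int}P$. Let $N'$ be an independent Poisson variable with mean $N/2$. Then $\Pi=\{X_1,\dots,X_{N'}\}$ is a homogeneous Poisson process on $\Omega$.

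**The discretization.** Let $u_0,\dots,u_d$ be unit vectors forming a regular simplex. Choose $c_0\in(0,1)$ such that moving each vertex by at most $c_0$ leaves the origin in the interior of the simplex. For $z\in P$, let $z+\xi_i(z)$ be the point of $\Pi$ nearest to $z+\delta u_i$, provided that its distance from $z+\delta u_i$ is at most $c_0\delta$. Break ties lexicographically. If there is no such point, set $\xi_i(z)=\delta u_i$. Let $\alpha_i(z)$ be the barycentric coordinates of $0$ with respect to the $\xi_i(z)$, and define

$$Lf(z)=\sum_{i=0}^d\alpha_i(z)f(z+\xi_i(z)).$$

The operator $L$ is positive and reproduces affine functions. The law of $(\alpha_i(z),\xi_i(z))_i$ does not depend on $z$. Therefore

$$\bar Lf(z):=\mathbb E\,Lf(z)=\int f(z+\xi)\,d\kappa(\xi)\tag{3.1}$$

for a probability measure $\kappa$ on $B(0,2\delta)$.

Take $C_0$ large. By a union bound, with probability at least $1-N^{-2}$ we have $N'\le N$ and every ball of radius $c_0\delta$ in $\Omega$ meets $\Pi$. On this event $L$ uses only the values $f(X_1),\dots,f(X_N)$.

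**The integral operator.** Let $\psi(z)=c_Re^{-\langle z\rangle}\zeta(z/R)$. Here $\zeta$ is smooth and radial, $0\le\zeta\le1$, $\zeta=1$ on $B(0,1)$, and $\zeta=0$ outside $B(0,2)$. The constant $c_R\asymp1$ makes $\int\psi=1$. With the variable scale $\rho(x)=h(1+|x|^2)$, put

$$Tf(x)=\int f(x+\rho(x)z)\psi(z)\,dz=\int K(x,y)f(y)\,dy,\qquad x\in V'.$$

This operator is also positive and reproduces affine functions. Since $Rh\to0$, differentiation gives

$$|D_x^jK(x,y)|\le Ch^{-j}w_x(y)\quad(j\le3),\qquad w_x(y):=h^{-d}e^{-|y-x|/\rho(x)}.\tag{3.2}$$

**The quasi-interpolant.** A small correction compensates for the truncation of $\psi$. Let $p_1,\dots,p_n$ be the vertices of $P$, and let $t_*$ be the point of $\Pi$ nearest to their mean. On the event above we can write $t_*=\sum_i\pi_ip_i$ with $\sum_i\pi_i=1$ and $\pi_i\ge1/(2n)$. Set $\Gamma(f)=\sum_i\pi_iLf(p_i)-f(t_*)$ and

$$Q_Nf(x)=(1-h^2)\,(TLf)\Big(\frac{x-h^2t_*}{1-h^2}\Big)+h^2\Big(f(t_*)+\frac{|x-t_*|^2}{(\operatorname{diam}\Omega)^2}\,\Gamma(f)\Big).\tag{3.3}$$

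In the next two lemmas we fix $x\in V'$ and a unit vector $v$. We write $\rho=\rho(x)$, $w=w_x$, and $B_x=B(x,3R\rho)\subset U$. For smooth convex $f$ we put

$$\mathcal Df=\Lambda^{-2}\partial_v^2f+h^2\Delta f,\qquad S(f)=\int_{B_x}w\,\mathcal Df.$$

LEMMA 3.2 (gain of curvature). *For all smooth convex $f$,*

$$\partial_v^2T\bar Lf(x)\ge cS(f)-Ch^8\int_U\Delta f.$$

*Proof.* By (3.1), $g=\bar Lf$ is smooth and convex. Let $\Psi\ge0$ be the compactly supported radial function with $\nabla\Psi=-z\psi$. Differentiating twice and integrating by parts once, we obtain

$$\partial_v^2Tg(x)=\int D^2g(x+\rho z)[v_z,v_z]\,\psi(z)\,dz+2h\rho\int\Delta g(x+\rho z)\,\Psi(z)\,dz,$$

where $v_z=v+z\,\partial_v\rho$. Both integrands are nonnegative. For $|z|\le R-1$ we have $\psi(z),\Psi(z)\ge ce^{-|z|}$ and

$$D^2g[v,v]\le2D^2g[v_z,v_z]+Ch^2R^2\Delta g.$$

It follows that

$$\partial_v^2Tg(x)\ge c\int_{B(x,(R-1)\rho)}w\,\mathcal Dg\ge c\int_{B(x,(R-2)\rho)}w\,\mathcal Df.$$

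The second step uses (3.1) and $2\delta\le\rho$. On the rest of $B_x$ we have $w\le Ch^{-d}e^{-R}\le Ch^8$ and $\mathcal Df\le2\Delta f$. ∎

LEMMA 3.3 (bound of the discretization error). *Fix $r>0$. For large $N$, with probability at least $1-N^{-r}$, the inequality*

$$|\partial_v^2T(L-\bar L)f(x)|\le C\Lambda^{-1}S(f)$$

*holds simultaneously for all smooth convex $f$.*

*Proof.* Let $k=\partial_v^2K(x,\cdot)$, with derivatives taken in $x$. We must bound $\nu(f):=\int k\,(L-\bar L)f$. Choose coordinates $y=(y_1,y')$ with $v=e_1$, and put

$$\ell=h\Lambda^{-2},\qquad\eta=h^2\Lambda^{-1},\qquad\varepsilon_s=\Big(\frac{\delta^d\Lambda}{\ell s^{d-1}}\Big)^{1/2}.$$

For large $N$ we have $\eta\le\delta\le\ell$. The inequalities $\gamma\le2/(2d-1)$ and $\gamma\le10/(9d)$ give, respectively,

$$\delta^d\Lambda\le\ell\eta^{d-1}\qquad\text{and}\qquad\delta^5\Lambda^7\le h^9.\tag{3.4}$$

Since $s^2\varepsilon_s$ is a constant times a power of $s$, checking the endpoints shows that

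$$\varepsilon_s\le1,\qquad s^2\varepsilon_s\le Ch^4\Lambda^{-2}\qquad(\eta\le s\le2\delta).\tag{3.5}$$

*Step 1: decomposition of $f$.* For a function $\omega$ write $\omega_s(y)=\ell^{-1}s^{1-d}\omega(y_1/\ell,y'/s)$. Let $\varphi$ be a smooth radial probability density supported in $B(0,1)$. Let $s_*$ be the number of the form $2^i\eta$ in $[\delta,2\delta)$. Summing over the $O(\Lambda)$ values $s=\eta,2\eta,\dots,s_*/2$, we have

$$f=(f-f*\varphi_\eta)-\sum_s(f*\varphi_{2s}-f*\varphi_s)+f*\varphi_{s_*}.\tag{3.6}$$

Fix an even $\chi\in C_c^\infty$ with $\chi\ge\mathbb 1_{B(0,2)}$. After rescaling, Lemma 2.3 gives

$$|f-f*\varphi_\eta|\le C(\ell^2\partial_1^2f+\eta^2\Delta f)*\chi_\eta.\tag{3.7}$$

Let $\Phi\in C_c^\infty$ satisfy $\nabla\Phi=-y\varphi$, and put $\omega(y)=\int_1^2u^{2-d}\Phi(y_1,y'/u)\,du$. With $\Delta'$ the Laplacian in $y'$, we have $\Delta'\omega(y)=2^{1-d}\varphi(y_1,y'/2)-\varphi(y)$. Thus

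$$f*\varphi_{2s}-f*\varphi_s=s^2(\Delta'f)*\omega_s.\tag{3.8}$$

Finally, Taylor's formula and $\sum_i\alpha_i\xi_i=0$ give

$$(L-I)(f*\varphi_{s_*})(z)=\int\operatorname{tr}\big(D^2f(y)\,Y(z,y)\big)\,dy,\tag{3.9}$$

where

$$Y(z,y)=\sum_i\alpha_i(z)\,\xi_i(z)\xi_i(z)^T\int_0^1(1-u)\,\varphi_{s_*}(z+u\xi_i(z)-y)\,du.$$

*Step 2: estimates that do not involve $f$.* We claim that, with the stated probability, for all $y\in B_x$ and all $s$ in (3.6),

$$\begin{aligned}\int|k|\,(L+\bar L)\big[\chi_\eta(\cdot-y)\big]&\le Ch^{-2}w(y),\\ |\nu(\omega_s(\cdot-y))|&\le C\varepsilon_sh^{-2}w(y),\\ \Big\|\int k(z)\,(Y-\mathbb EY)(z,y)\,dz\Big\|&\le C\delta^2\varepsilon_{s_*}h^{-2}w(y).\end{aligned}\tag{3.10}$$

The left sides vanish for $y\notin B_x$.

Fix $y$ and consider $Z=k\,L[\omega_s(\cdot-y)]$. This function is supported in $B(y,C\ell)$, where $|k|\le Ch^{-2}w(y)$ by (3.2). By (3.1), Lemma 2.5 applies with $A_2=Ch^{-2}w(y)$ and $A_1=A_2/(\ell s^{d-1})$. Take $u$ to be a large multiple of $\Lambda$ and use $\varepsilon_s\le1$. This proves the second bound outside an event whose probability is any prescribed negative power of $N$.

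For the first bound use $Z=|k|\,L[\chi_\eta(\cdot-y)]$, whose expected integral is at most $Ch^{-2}w(y)$. For the third use the entries of $kY(\cdot,y)$, for which $A_1$ and $A_2$ acquire a factor $\delta^2$. The left sides of (3.10) are Lipschitz in $y$ with constant $N^C$, and the right sides are at least $N^{-C}$ on $B_x$. A union bound over a net of polynomial size proves the claim.

*Step 3: conclusion.* Convexity gives $0\le\Delta'f\le\Delta f$ and $\|D^2f\|\le\Delta f$. Combining (3.5)–(3.10), we find

$$|\nu(f)|\le Ch^{-2}\int_{B_x}w\,\big(\ell^2\partial_1^2f+\eta^2\Delta f+\Lambda\cdot h^4\Lambda^{-2}\Delta f\big)\le C\Lambda^{-1}S(f).\qquad∎$$

*Proof of Theorem* 3.1. Formula (3.3) shows that $Q_N$ is positive, has smooth basis functions, and reproduces affine functions. The weight outside $B(x,Ch\Lambda)$ is at most $h^2$, and $\sum_j\phi_j(x)|X_j-x|^2\le Ch^2$. This proves the locality and the error bound.

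To prove convexity preservation we may assume by approximation that $f$ is smooth. Subtracting its tangent plane at $t_*$, we may also assume that $f\ge0=f(t_*)$. Put $m=\max_Pf$. Integration by parts against a cutoff gives $\int_U\Delta f\le Cm$. Since $Lf\ge f$, we also have $\Gamma(f)\ge m/(2n)$.

With probability at least $1-N^{-2}$, Lemma 3.3 holds at all pairs $(x,v)$ of an $h^7$-net in $V'\times\mathbb S^{d-1}$. Together with Lemma 3.2, it gives $\partial_v^2TLf(x)\ge-Ch^8m$ at those pairs. By (3.2) the left side is Lipschitz in $(x,v)$ with constant $Ch^{-3}m$, so it is at least $-Ch^4m$ everywhere. Hence $\partial_v^2Q_Nf\ge(ch^2-Ch^4)m\ge0$ on $V$. ∎

*Remark* 3.4. The two conditions in (3.4) explain the transition at $d=5$. Apart from logarithms, the first says that every tube of length $h$ and width $h^2$ contains centers. The second reads $(\delta/h)^{5/2}\le h^2$. It compares the relative discretization error $(\delta/h)^2$, reduced by square-root cancellation along a segment of length $h$, with the relative gain $h^2$ of Lemma 3.2.

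### 3.2. Optimality.

**Case 1: Random centers.** The following theorem assumes no positivity, stability, or locality.

THEOREM 3.5 (lower bound for random centers). *For all large $N$, with probability at least $1-1/N$, every convexity-preserving quasi-interpolant $Q$ on $X_1,\dots,X_N$ satisfies*

$$E(Q)\ge cN^{-\gamma}(\ln N)^{-C}.$$

*Proof.* We construct two functions with the same data. The scheme must nearly reproduce the first, while convexity preservation forces it to damp the second. Put $h=N^{-\gamma/2}$ and

$$b=s=N^{-1/d}\quad(d\le5),\qquad b=h,\ \ s=h^2\quad(d>5).$$

In both cases

$$s\le b\le h,\qquad bs^{d-1}=1/N,\qquad(h/b)^{1/2}h^2=s^2/h^2\to0.\tag{3.11}$$

Fix a box $I\times I'\Subset V$, with $I$ an interval, and a nonzero real $W\in C_c^\infty(-1,1)$. For $a\in I\cap h\mathbb Z$ let $f_a(t)=W'''((t^1-a)/h)$, where superscripts denote the coordinates of $t$.

*Step 1: a function with the same data as $f_a$.* With probability at least $1-e^{-cN}$, the centers are contained in a suitably coupled Poisson process $\Pi$ of intensity $2N/|\Omega|$ on $\mathbb R^d$. Choose $\beta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\beta(\cdot-i)=1$. Let $U_i$, $i\in\mathbb Z$, be uniform on $[0,1]$, independent of each other and of $\Pi$. For $m\in\mathbb Z^d$ introduce the local coordinates

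$$z_1=t^1/b-m_1,\qquad z_2=t^2/s-m_2-U_{m_1},\qquad z_i=t^i/s-m_i\quad(i\ge3),$$

and let $B_m$ be the box $\{\max_i|z_i|<1\}$. The number of points of $\Pi$ in $B_m$ is Poisson with bounded mean. So, with probability at least $1-N^{-2}$, no box meeting $\Omega$ contains more than $\Lambda$ points.

If $B_m$ contains more than $\Lambda$ points, set $g_m=0$. Otherwise divide $(-1,1)$ into $\lfloor\Lambda\rfloor+1$ equal open intervals and take the first that contains none of their $z_2$-coordinates. For each of these intervals fix in advance a smooth function supported in it, with the same moments of orders $0,\dots,19$ as $\beta$. By rescaling a fixed dual basis of the monomials, its $C^{20}$ norm can be taken to be at most $\Lambda^C$. Let $g_m$ be $\beta$ minus the function belonging to the selected interval. Then

$$F_a(t)=f_a(t)\sum_m\beta(z_1)\,g_m(z_2)\prod_{i\ge3}\beta(z_i)$$

agrees with $f_a$ at all the centers. Thus $QF_a=Qf_a$.

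*Step 2: decomposition of $F_a$.* Apply (2.2) to each term, with $p(z_1)=f_a(t)\beta(z_1)$ and $g=g_m$. Since $b\le h$, we have $\|p\|_{C^{20}}\le C$. With $\theta=\vartheta s/b$ we obtain

$$F_a=\int F_{a,\vartheta}\,d\vartheta,\qquad F_{a,\vartheta}(t)=\mathcal H_{a,\vartheta}\Big(\frac{t^2+\theta t^1}s,\frac{t^3}s,\dots,\frac{t^d}s\Big),$$

where

$$\mathcal H_{a,\vartheta}(y_2,\dots,y_d)=\sum_mH_{a,m,\vartheta}(y_2-m_2-U_{m_1}-\vartheta m_1)\prod_{i\ge3}\beta(y_i-m_i).$$

Group this sum into layers according to $m_1$. At most $Ch/b$ layers are nonzero, and layers with indices of equal parity are independent. By Lemma 2.4, each layer and its derivatives of order at most three are bounded by $\Lambda^C\langle\vartheta\rangle^{-10}$.

Each layer also has mean zero. Indeed, given the shifts, the law of $g_m$ depends neither on $m$ nor on the shifts. Summing over $m_2$ and averaging over $U_{m_1}$ therefore produces the factor $\int\mathbb EH_{a,m,\vartheta}=0$. The derivatives of a layer have mean zero for the same reason.

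Apply Bernstein's inequality for all $a$ and on a net of polynomial size in $\{|\vartheta|\le N\}\times\Omega$. Lemma 2.4 supplies Lipschitz constants $N^C$. For $|\vartheta|>N$ use the triangle inequality and $h/b\le N$. We conclude that, with probability at least $1-N^{-2}$, for all $a$ and $\vartheta$,

$$|D^j\mathcal H_{a,\vartheta}|\le B\langle\vartheta\rangle^{-9}\quad(j\le2),\qquad B:=\Lambda^C(h/b)^{1/2},\tag{3.12}$$

at all points that correspond to $t\in\Omega$. None of these events involves $Q$.

*Step 3: testing $Q$.* Let $Q$ preserve convexity and put $\epsilon=E(Q)$. Let $v=e_1-\theta e_2$ and $q_\theta(t)=(t^2+\theta t^1)^2+\sum_{i\ge3}(t^i)^2$. By (3.12), the functions $CBs^{-2}\langle\vartheta\rangle^{-9}q_\theta\pm F_{a,\vartheta}$ are convex on $\Omega$. Since $|\theta|\le|\vartheta|$, Lemma 2.2 and the definition of $E(Q)$ give

$$\begin{gathered}|\partial_v^2QF_{a,\vartheta}|\le CBs^{-2}\langle\vartheta\rangle^{-9}\,\partial_v^2Qq_\theta,\qquad\int_{V_0}\partial_v^2Qq_\theta\le C\epsilon\langle\vartheta\rangle^4,\\ \|QF_{a,\vartheta}\|_\infty\le CB(1+\epsilon s^{-2})\langle\vartheta\rangle^{-7}.\end{gathered}\tag{3.13}$$

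Here $V_0\Subset V$ is a fixed neighborhood of the closure of $I\times I'$.

Take a probability density $\chi\in C_c^\infty(I')$ and put $\Theta_a(x)=h^2W((x_1-a)/h)\chi(x')$. Then $\partial_1^3\Theta_a=h^{-1}f_a\chi$, so

$$\int\partial_1^3\Theta_a\,Qf_a\ge\|W'''\|_2^2-C\epsilon h^{-2}.\tag{3.14}$$

Expanding $\partial_1^3=(\partial_v+\theta\partial_2)^3$, we can write $\partial_1^3\Theta_a=\partial_v^2\Theta_a^{(1)}+\Theta_a^{(2)}$, where

$$\Theta_a^{(1)}=(\partial_v+3\theta\partial_2)\Theta_a,\qquad\Theta_a^{(2)}=(3\theta^2\partial_v\partial_2^2+\theta^3\partial_2^3)\Theta_a.$$

These satisfy $\|\Theta_a^{(1)}\|_\infty\le Ch\langle\vartheta\rangle$ and $\|\Theta_a^{(2)}\|_1\le Ch^2\langle\vartheta\rangle^3$. The number of values of $a$ is comparable to $1/h$, and the supports of the $\Theta_a$ lie in $V_0$ with bounded overlap. Integrating by parts and using (3.13), we see that the average over $a$ of $|\int\partial_1^3\Theta_a\,QF_{a,\vartheta}|$ is at most

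$$CBh^2(1+\epsilon s^{-2})\langle\vartheta\rangle^{-4}.$$

Integrate in $\vartheta$, recall that $QF_a=Qf_a$, and compare with (3.14). By (3.11),

$$c\le C\epsilon h^{-2}+CBh^2(1+\epsilon s^{-2})\le C\Lambda^C\epsilon h^{-2}+o(1).$$

Hence $\epsilon\ge ch^2\Lambda^{-C}$. ∎

**Case 2: Arbitrary centers in the plane.** For designed centers the cancellation in (3.12) is not available. We use locality in its place.

THEOREM 3.6 (lower bound for arbitrary centers). *Let $d=2$, and fix $A\ge1$ and $\tau>0$. Let $Q$ be a convexity-preserving quasi-interpolant on any $N$ centers in $\Omega$. If $Q$ is local of radius $h$ with constant $A$, then*

$$h^2\ge cN^{-5/9-\tau}.$$

*Proof.* We may assume that $h$ is small and $\tau<1/2$. Put

$$J=h^{-\tau},\qquad\lambda_0=J/h,\qquad n=\lceil4/\tau\rceil.$$

We shall show that $N\ge c(Jh)^{-18/5}$. Since $\tau$ is arbitrary, this implies the theorem.

*Step 1: choice of a point.* For a unit vector $a$, let $v$ be a unit vector perpendicular to it, and put $e_a=\partial_v^2Q[(a\cdot t)^2]\ge0$. At each $x$ this is a trigonometric polynomial of degree at most four in the angle of $a$. Hence $e(x):=\max_ae_a(x)$ is at most $C$ times its mean over $a$. Lemma 2.2 and $E(Q)\le Ch^2$ give $\int_{V_0}e\le Ch^2$ on a fixed disc $V_0\Subset V$. By averaging, there is a point $x_0$ in the concentric disc of half the radius such that

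$$\int_{B(x_0,20(n+1)Jh)}e\le CJ^2h^4,\qquad N_0:=\#\{j:|t_j-x_0|\le2h\}\le CNh^2.\tag{3.15}$$

Let $\mathcal G$ be the set of ridge functions $G(t)=g(a\cdot t)$, with $|a|=1$ and $g$ a real Schwartz function, such that for some $\lambda\ge\lambda_0$

$$\operatorname{supp}\hat g\subset\{\lambda\le|\xi|\le4\lambda\},\qquad\lambda^2\|g\|_1\le1.$$

The band limitation gives $\|g''\|_1\le C$ and $\|g\|_\infty\le C/\lambda\le Ch$. Define

$$M(m,r)=\sup\Big|\int\Theta\,QG\Big|.$$

The supremum is over $G\in\mathcal G$, $|y-x_0|\le r$, and $\Theta\in C_c^\infty(B(y,h))$ with

$$|D^\alpha\Theta|\le h^{-2-|\alpha|},\qquad|\alpha|\le m.\tag{3.16}$$

By (2.1), $M(m,r)\le Ch$. We also use the following consequence of a partition of unity. If $\Theta$ satisfies (3.16), and its support lies in $B(x_0,r-h)$ and is covered by $i$ discs of radius $h$, then $|\int\Theta\,QG|\le CiM(m,r)$.

For $m\le2n$ and $r\le20nJh$ we shall prove

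$$M(m+2,r)\le CD,\qquad D:=J^3h^3+J^{-1}\ln(1/h)\,M(m,r+20Jh).\tag{3.17}$$

*Step 2: use of convexity.* We claim that for $|y-x_0|\le r$, $G=g(a\cdot t)\in\mathcal G$, and a unit vector $v\perp a$,

$$\int_{B(y,7h)}|\partial_v^2QG|\le CD.\tag{3.18}$$

Since $g(u)=\frac12\int g''(b)|u-b|\,db$, it suffices to prove this with $|a\cdot t-b|$ in place of $G$, uniformly in $b$.

Choose a real even Schwartz function $\sigma$ with $\hat\sigma=1$ on $[-1,1]$ and $\hat\sigma=0$ outside $[-2,2]$. Let $k_\lambda=|\cdot|*\lambda\sigma(\lambda\,\cdot)$ and $g_\lambda=k_{2\lambda}-k_\lambda$. Then, with uniform convergence,

$$|u|=k_{\lambda_0}(u)+\sum_{\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots}g_\lambda(u).$$

We have $|k_{\lambda_0}''|\le C\lambda_0$ and $g_\lambda(u)=\lambda^{-1}g_1(\lambda u)$. Moreover $c\,g_\lambda(a\cdot t-b)\in\mathcal G$.

Take a smooth cutoff $0\le\chi\le1$ that equals one on $B(y,7h)$ and is adapted to the rectangle centered at $y$ with half-sides $8Jh$ along $v$ and $8h$ along $a$. Because $\partial_v^2Q|a\cdot t-b|\ge0$, Lemma 2.2 gives

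$$\int_{B(y,7h)}\partial_v^2Q|a\cdot t-b|\le C\lambda_0\int\chi e+\sum_\lambda\Big|\int\partial_v^2\chi\;Q[g_\lambda(a\cdot t-b)]\Big|.$$

The first term is at most $CJ^3h^3$ by (3.15). The function $cJ^2\partial_v^2\chi$ satisfies (3.16), and its support is covered by $CJ$ discs of radius $h$. So each term of the sum is at most $CJ^{-1}\min\{M(m,r+20Jh),1/\lambda\}$. Use the first alternative for $\lambda\le h^{-3}$ and the second for the remaining $\lambda$. This proves (3.18).

*Step 3: use of locality.* Let $\Theta$, $y$, and $G$ be admissible for $M(m+2,r)$. Choose orthonormal coordinates $(z_1,z_2)$ with origin $y$ in which $G=g(z_2)$. Fix a real $\zeta\in C_c^\infty(-3,3)$ equal to one on $[-2,2]$, and put $\tilde G=\zeta(z_1/h)g(z_2)$. Let $\Theta_0$ be the convolution of $\Theta$, in the first variable, with $-\frac12(5h-|\cdot|)_+$. It is supported in $B(0,6h)$, and

$$\partial_1^2\Theta_0=\Theta-\tfrac12\Theta(\cdot+5he_1)-\tfrac12\Theta(\cdot-5he_1),\qquad|D^\alpha\Theta_0|\le Ch^{-|\alpha|}\quad(|\alpha|\le m+2).$$

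Within distance $h$ of the support of $\Theta$ we have $\tilde G=G$. Within distance $h$ of the supports of its two translates we have $\tilde G=0$. Hence (2.1) and $\|g\|_\infty\le Ch$ give

$$\int\Theta\,QG=\int\partial_1^2\Theta_0\,Q\tilde G+O(h^3).\tag{3.19}$$

By (2.2), $\tilde G=\int G_\theta\,d\theta$, where $G_\theta=H_\theta(z_2+\theta z_1)$ and

$$\hat H_\theta(\xi)=(2\pi)^{-1}h|\xi|\,\hat\zeta(h\theta\xi)\,\hat g(\xi).$$

Cut the factor in front of $\hat g$ off smoothly to $\lambda/2\le|\xi|\le8\lambda$. As a function of $\xi/\lambda$ it then has $C^2$ norm at most $Ch\lambda\langle h\lambda\theta\rangle^{-10}$. Consequently

$$\|H_\theta\|_1\le Ch\lambda\langle h\lambda\theta\rangle^{-10}\|g\|_1.$$

Normalizing the direction $(\theta,1)$ replaces $\lambda$ by $\lambda\langle\theta\rangle\ge\lambda_0$. So $G_\theta\in\varpi(\theta)\,\mathcal G$, with $\varpi(\theta)=Ch\lambda\langle h\lambda\theta\rangle^{-9}$.

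With $v=e_1-\theta e_2$ we have

$$\int\partial_1^2\Theta_0\,QG_\theta=\int\Theta_0\,\partial_v^2QG_\theta+\int(2\theta\partial_1\partial_2\Theta_0-\theta^2\partial_2^2\Theta_0)\,QG_\theta.$$

By (3.18), the first term has modulus at most $C\varpi(\theta)\langle\theta\rangle^2D$. The second has modulus at most $C\varpi(\theta)(|\theta|+\theta^2)M(m,r+20Jh)$. Since $h\lambda\ge J$,

$$\int\varpi(\theta)\langle\theta\rangle^2d\theta\le C,\qquad\int\varpi(\theta)(|\theta|+\theta^2)\,d\theta\le C/J.$$

Together with (3.19), this proves (3.17). Iterating (3.17) $n$ times and using $M(0,\cdot)\le Ch$, we arrive at

$$M(2n,0)\le CJ^3h^3.\tag{3.20}$$

*Step 4: counting the centers.* Choose a function $\Theta\ge0$ that is admissible for $M(2n,0)$ and has $\int\Theta\ge c$. Put

$$\mu=\sum_{|t_j-x_0|\le2h}\Big(\int\Theta\phi_j\Big)\delta_{t_j}.$$

This signed measure has at most $N_0$ atoms. By locality, its total variation is at most $C$ and its total mass is at least $c$. By (2.1) and (3.20), $|\int G\,d\mu|\le CJ^3h^3$ for all $G\in\mathcal G$.

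Consider $Z_{a,\lambda}(b)=\int g_\lambda(a\cdot t-b)\,d\mu(t)$, which is bounded by $CJ^3h^3$. If $u=|b-a\cdot x_0|\ge3h$, then $|Z_{a,\lambda}(b)|\le C_ihJ^{-i}(h/u)^i$ for every $i$. Taking $i$ large, we get $\|Z_{a,\lambda}\|_2^2\le CJ^6h^7$. By Plancherel's theorem,

$$\int_{\mathbb R}|\hat g_\lambda(\xi)|^2|\hat\mu(\xi a)|^2d\xi\le CJ^6h^7.$$

For $|\xi|\ge2\lambda_0$ we have $\sum_\lambda\hat g_\lambda(\xi)=-2\xi^{-2}$, and at most two terms are nonzero. Thus $\sum_\lambda|\hat g_\lambda(\xi)|^2\ge c\,\xi^{-4}$. In polar coordinates this yields

$$\int_{u\le|\xi|\le2u}|\hat\mu(\xi)|^2d\xi\le Cu^5J^6h^7,\qquad u\ge2\lambda_0.\tag{3.21}$$

Let $\varphi$ be a smooth probability density supported in the unit disc, and let $\lambda_1=C_1\lambda_0\sqrt{N_0}$. The function $\mu*\lambda_1^2\varphi(\lambda_1\cdot)$ has integral at least $c$, and its support has area at most $\pi N_0\lambda_1^{-2}$. Bound its squared $L^2$ norm from below by the Cauchy–Schwarz inequality, and from above by (3.21) and the rapid decay of $\hat\varphi$. This gives

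$$c\,\lambda_1^2/N_0\le C\lambda_0^2+C\lambda_1^5J^6h^7.$$

For large $C_1$ the first term on the right is absorbed, and we get $c\le N_0^{5/2}J^9h^4$. By (3.15), $N\ge cN_0h^{-2}\ge c(Jh)^{-18/5}$. ∎

*Remark* 3.7. Theorems 3.1 and 3.6 show that the smallest radius in the plane is $N^{-5/18+o(1)}$. They also determine the best error, $N^{-5/9+o(1)}$, among local schemes whose radius exceeds $E(Q)^{1/2}$ by at most a fixed power of $\ln N$. The scheme (3.3) belongs to this class, since testing it on $|t|^2$ gives $E(Q_N)\ge ch^2$.

*Remark* 3.8. Locality follows from a discrete version of the decay assumption in the moment condition of [11]. Suppose that $Q$ reproduces affine functions and that $\sum_j|\phi_j(x)|(1+|x-t_j|/h)^p\le A$ on $V$. Then $Q$ is local of radius $h^{p/(p+2)}$. If it preserves convexity in the plane, it follows that $h^2\ge cN^{-(5/9+\tau)(1+2/p)}$.

## 4. Examples.

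**Example 1: Uniform grids and lattice rules.** Suppose that the centers lie in a translate of a lattice of determinant $1/N$. For large $N$, every convexity-preserving scheme on them satisfies

$$E(Q)\ge cN^{-1/d}.\tag{4.1}$$

The obstruction is directional, like the one in [9]. By Minkowski's theorem there is a vector $\xi$, with $|\xi|\asymp N^{1/d}$, such that $\xi\cdot t_j$ equals a constant $\alpha$ modulo $2\pi$. Put $\epsilon=\max\{E(Q),|\xi|^{-2}\}$, which we may assume is small. Take $k\perp\xi$ with $|k|=c_1\epsilon^{-1/2}$, where $c_1$ is a small constant.

The function $f=\cos(k\cdot t)$ has the same data as $\cos((k+\xi)\cdot t-\alpha)$. Let $v$ be a unit vector in the span of $k$ and $\xi$ that is perpendicular to $k+\xi$. Then $(k\cdot v)^2\ge|k|^2/2$. Fix a probability density $\chi\in C_c^\infty(V)$. Lemma 2.2, with $q=\frac12((k+\xi)\cdot t)^2$, gives

$$\int\chi\,|\partial_v^2Qf|\le C\epsilon|\xi|^2.$$

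On the other hand $\|Qf-f\|_\infty\le Cc_1^2$, so $|\int\partial_v^2(\chi f)\,Qf|\ge c|k|^2$. Hence $\epsilon\ge c/|\xi|$, which proves (4.1).

Since $\gamma>1/d$, random centers are better than any such lattice in every dimension $d\ge2$. The exponents compare as follows.

| $d$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| no shape constraint | 1 | 2/3 | 1/2 | 2/5 | 1/4 |
| convexity, random centers | 5/9 | 10/27 | 5/18 | 2/9 | 2/15 |
| convexity, lattices (at most) | 1/2 | 1/3 | 1/4 | 1/5 | 1/8 |

**Example 2: Discretization in the convex order.** For probability measures on $V$, write $\mu\le_{cx}\mu'$ if $\int f\,d\mu\le\int f\,d\mu'$ for all convex $f$. The basis functions of (3.3) define a discrete probability measure

$$\mu Q_N=\sum_j\Big(\int\phi_j\,d\mu\Big)\delta_{X_j}.$$

On the event of Theorem 3.1, $\mu\le_{cx}\mu'$ implies $\mu Q_N\le_{cx}\mu'Q_N$. The quadratic Wasserstein distance between $\mu$ and $\mu Q_N$ is at most $CN^{-\gamma/2}\ln^2N$. One linear, mean-preserving map thus serves all measures on $V$. Dual quantization preserves the order in one variable, but it can fail to do so in several [2, 15].

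Conversely, take any mean-preserving Markov kernel from $V$ to $\{X_1,\dots,X_N\}$ that preserves the convex order. Comparing a two-point measure with the point mass at its mean shows that the associated scheme $Q$ preserves convexity. By Taylor's formula, $E(Q)$ is at most $C$ times the square of the worst Wasserstein error. Theorem 3.5 therefore shows that, with high probability, the exponent $\gamma/2$ cannot be improved on these centers.

**Acknowledgments.** The two-step construction and the role of the scale as a regularization parameter come from [11]. The qualitative fact that a convex scale propagates convexity is familiar from the study of ARCH models [14]. Lemma 3.2 quantifies the curvature that a strongly convex scale adds.
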